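\documentclass[oribibl,envcountsame]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\PQSAT}{\mathrm{PQSAT}}
\newcommand{\ess}{\mathrm{ess}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\prog}{\mathrm{prog}}
\newcommand{\bits}{\{0,1\}}

\begin{document}

\sloppy

\title{A Trichotomy for Alternation-Bounded Quantified Boolean Promise Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Schaefer's dichotomy for Boolean satisfiability persists throughout the polynomial hierarchy. Hemaspaandra showed that, for every finite set of Boolean constraints, evaluating formulas with $k\geq 2$ quantifier blocks, the innermost one existential, is either in P or complete for the $k$th level. In the promise version of this problem, every constraint has a strong and a weak form. The task is to distinguish formulas that are true in the strong form from formulas that are false even in the weak form.

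We classify these promise problems above NP, for every finite set of Boolean promise constraints and every $k\geq2$. Let $m=\lfloor k/2\rfloor$, and let $c$ be the supremum of the number of variables on which a polymorphism of the set depends. If $c$ is infinite, the problem is in NP. If $c$ is finite and some polymorphism is not a linear threshold function, the problem is complete for the promise version of the Arthur--Merlin class AM. In the remaining case the problem is complete for $\Pi^p_{2\lceil m/c\rceil}$ or for $\Sigma^p_{2\lceil m/c\rceil+1}$, and we determine which.

Two behaviors appear that have no counterpart in the classical dichotomy. A single symmetric promise constraint of arity five gives an AM-complete problem, although the definition of the problem involves no probabilities. And for every positive integer $c$, there is a set of promise constraints that climbs the polynomial hierarchy at exactly $1/c$ of the usual speed.

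\smallskip
\noindent{\bf Keywords:}
quantified Boolean formulas,
promise constraint satisfaction,
polynomial hierarchy,
Arthur--Merlin games,
threshold functions
\end{abstract}

\section{Introduction}

Schaefer~\cite{sch} showed that every finite set of Boolean constraints gives a satisfiability problem that is in P or NP-complete. Hemaspaandra~\cite{hem} carried this dichotomy through the whole polynomial hierarchy. If the constraints are all Horn, all anti-Horn, all affine, or all bijunctive, then quantified formulas over them can be evaluated in polynomial time. For any other set, formulas with $k\geq2$ quantifier blocks, the innermost one existential, give a complete problem for the $k$th level. So quantifier alternation either adds nothing, or adds one level per block. Algebraic treatments of this theorem appear in~\cite{bau,che:rendezvous}.

Schaefer's problems have since been generalized to \emph{promise} problems. Informally, a promise constraint is a pair $(C,D)$ of constraints such that $C$ implies $D$. A formula built from such pairs can be read strongly, using the $C$'s, or weakly, using the $D$'s. An algorithm must accept if the strong reading is true and reject if the weak reading is false. For example, a 5CNF formula may be read strongly as asking for two true literals in each clause, and weakly as asking for one. This is one of the $(2+\varepsilon)$-SAT problems, which Austrin, Guruswami, and H\aa stad~\cite{agh} proved NP-hard.

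The complexity of an unquantified promise problem is governed by its \emph{polymorphisms}, the functions that combine strong solutions into a weak one~\cite{bg,bbko}. Dichotomies are known for symmetric Boolean promise constraints~\cite{bg,fkos} and for those whose polymorphisms are linear threshold functions~\cite{ban-koz}. To our knowledge, the general Boolean case is open. The quantified promise problem appears in the work of Asimi, Barto, and Butti~\cite{abb}, who judge its classification likely to be harder still and study other fragments of first-order logic. Without promises, quantified constraints over larger domains are known to have a rich range of complexities~\cite{zhu-mar,zhu}.

In this paper we show that the part of the Boolean classification that lies above NP can be completed without settling the unquantified case. Let $\Gamma$ be any finite set of Boolean promise constraints. Consider formulas over $\Gamma$ with $k\geq2$ quantifier blocks, the innermost one existential, and let $m=\lfloor k/2\rfloor$ be the number of universal blocks. Let $c$ be the supremum of the number of variables on which a polymorphism of $\Gamma$ depends. We prove the following trichotomy.
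\begin{enumerate}
\item If $c$ is infinite, the problem is in NP (Theorem~\ref{t:np}).
\item If $c$ is finite and some polymorphism is not a linear threshold function, the problem is complete for promise AM (Theorem~\ref{t:am}).
\item If $c$ is finite and all polymorphisms are linear threshold functions, the problem is complete for $\Pi^p_{2\lceil m/c\rceil}$ or for $\Sigma^p_{2\lceil m/c\rceil+1}$. An explicit condition on the polymorphisms of arity at most $c$ tells which (Theorem~\ref{t:ph}).
\end{enumerate}
We do not assume that constants or negations are available. The hardness part of Hemaspaandra's theorem follows from the case $c=1$. In the first case we prove membership in NP only. That case includes the sets for which the unquantified problem is unresolved, and we do not separate it into P and NP-complete problems.

The second and third cases both show something new. In the second, a fixed set of constraints captures a randomized complexity class. An example is the single promise constraint whose strong form is ``exactly one of five'' and whose weak form is ``exactly one or three of five.'' Its problems are in NP if and only if promise AM can be derandomized to NP, and they are not coNP-hard unless the polynomial hierarchy collapses~\cite{bhz}. Earlier AM-complete problems include approximating the VC dimension~\cite{mos-uma} and a stochastic constraint satisfaction problem~\cite{dru}. Ours is defined without probabilities or approximation.

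In the third case, the complexity grows without bound, but for $c>1$ it grows more slowly than the number of alternations. The 5CNF problem above is $\Pi^p_2$-complete with two, three, or four blocks, $\Sigma^p_3$-complete with five, six, or seven blocks, $\Pi^p_4$-complete with eight, nine, or ten blocks, and so on.

The proofs build on several known ideas. The upper bounds use a polymorphism to distribute the universal player's moves over several simpler games, as in Chen's work on collapsibility~\cite{che:collapsibility}. The lower bounds use the long code reduction over all small sets of variables, in the PCP-free style of Barto and Kozik~\cite{bar-koz}. With it we show that the existential player has no other option: every way of winning the weak game amounts to playing at most $c$ strong games at once. The question is then how much the universal player can communicate to any one of these games. A polymorphism that is not a threshold function acts as a secret sharing scheme, so that each game receives only randomness. A threshold function always leaves one game correlated with his move, and list decoding recovers his message there. Dispersers were used to prove AM-hardness in~\cite{mos-uma}, and list decoding was used to recover witnesses from weakly correlated strings in~\cite{kum-siv}.

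Section~\ref{s:prel} contains the definitions and the known results that we use. Section~\ref{s:result} proves the three cases in order of difficulty and ends with examples.

\section{Preliminaries}
\label{s:prel}

\subsection{Promise constraints}

A \emph{constraint} of arity $r\geq1$ is a function from $\bits^r$ to $\bits$.

\begin{definition}
\begin{enumerate}
\item A \emph{promise constraint} is a pair $(C,D)$ of constraints of the same arity such that $C(a)=1$ implies $D(a)=1$.
\item An \emph{application} of $(C,D)$ is an expression $(C,D)(z_1,\ldots,z_r)$, where the $z_i$ are variables, possibly repeated. Its \emph{strong reading} is $C(z_1,\ldots,z_r)$, and its \emph{weak reading} is $D(z_1,\ldots,z_r)$.
\end{enumerate}
\end{definition}

Throughout, $\Gamma$ is a fixed finite set of promise constraints.

\begin{definition}
Let $I$ be a finite set and let $f:\bits^I\to\bits$.
\begin{itemize}
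\item A coordinate $i\in I$ is \emph{sensitive} at $a\in\bits^I$ if flipping $a_i$ changes $f(a)$. It is \emph{essential} if it is sensitive at some $a$. We write $\ess(f)$ for the set of essential coordinates, and we call $f$ \emph{reduced} if $\ess(f)=I$.
\item $f$ is a \emph{threshold function} if there are real numbers $\lambda_i$ and $\theta$ such that $f(a)=1$ if and only if $\sum_i\lambda_ia_i>\theta$.
\item $f$ is a \emph{polymorphism} of $\Gamma$ if $I\neq\emptyset$ and the following holds for each $(C,D)\in\Gamma$, say of arity $r$. Whenever $a^1,\ldots,a^r\in\bits^I$ satisfy $C(a^1_i,\ldots,a^r_i)=1$ for all $i\in I$, we have $D(f(a^1),\ldots,f(a^r))=1$.
\end{itemize}
We let $c(\Gamma)$ be the supremum of $|\ess(f)|$ over all polymorphisms $f$ of $\Gamma$.
\end{definition}

The identity function is a polymorphism, so $c(\Gamma)\geq1$. When a Boolean function is applied to strings or assignments, it is applied position by position.

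For a map $\pi:I\to J$, the \emph{minor} $f^\pi:\bits^J\to\bits$ is given by $f^\pi(a)=f(a\circ\pi)$. If $P$ is a partition of $I$, then $f/P$ is the minor given by the natural map $I\to P$. Its coordinates are the classes of $P$. Minors of polymorphisms are polymorphisms. In particular, deleting the inessential coordinates of a nonconstant polymorphism leaves a reduced polymorphism. We will often use the immediate fact that
\begin{equation}
\label{e:minor}
\ess(f^\pi)\subseteq\pi(\ess(f)).
\end{equation}

\subsection{Quantified promise constraint applications}

Fix $k\geq2$ and let $m=\lfloor k/2\rfloor$. A \emph{$k$-block prefix} has the form
\[
\exists Y_0\,\forall X_1\exists Y_1\cdots\forall X_m\exists Y_m,
\]
where $\exists Y_0$ is omitted if $k$ is even. The $X_j$ and $Y_j$ are disjoint, possibly empty, sets of variables. The blocks with index $j$ form \emph{round $j$}. We write $j_0$ for the index of the first round, so $j_0=0$ for odd $k$ and $j_0=1$ for even $k$.

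\begin{definition}
An instance of $\PQSAT_k(\Gamma)$ is a closed formula $\Phi$ consisting of a $k$-block prefix followed by a conjunction of applications of members of $\Gamma$. It is a yes-instance if its strong reading is true, and a no-instance if its weak reading is false.
\end{definition}

As usual, we view a quantified formula as a game in which Adam sets the universal variables, Eve sets the existential ones, and Eve wins if the quantifier-free part is satisfied. The two readings of $\Phi$ give the \emph{strong game} and the \emph{weak game}.

Ordinary constraints are the pairs $(C,C)$. For them the following is known. (In~\cite{hem} the problems with even $k$ are complemented. We do not follow that convention.)

\begin{theorem}[Hemaspaandra~\cite{hem}]
\label{t:hem}
Let ${\cal C}$ be a finite set of constraints, let $\Gamma=\{(C,C)\mid C\in{\cal C}\}$, and let $k\geq2$. The problem $\PQSAT_k(\Gamma)$ is in {\rm P} when ${\cal C}$ is Horn, anti-Horn, affine, or bijunctive. For every other ${\cal C}$, it is $\Sigma^p_k$-complete for odd $k$ and $\Pi^p_k$-complete for even $k$.
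\end{theorem}

Our criterion needs one more parameter. Identifying some coordinates of a function can make other coordinates inessential. The parameter measures how gradually such coordinates can reappear as the identifications are undone.

\begin{definition}
\label{d:delay}
Let $f:\bits^I\to\bits$ be reduced, with $I\neq\emptyset$. Consider a sequence $P_{j_0},\ldots,P_d$ of partitions of $I$, each refining the one before it.
\begin{enumerate}
\item The classes of $P_{j_0}$ are the \emph{roots}. A root is \emph{exposed} by $P_j$ if it contains a class of $P_j$ that is an essential coordinate of $f/P_j$. Let $E_j$ be the set of roots exposed by $P_j$, and put $E_0=\emptyset$ if $k$ is even.
\item The sequence is a \emph{chain} if $E_0\subsetneq E_1\subsetneq\cdots\subsetneq E_d$.
\item The \emph{delay} $\delta_k(f)$ is the largest $d$ for which $f$ has a chain $P_{j_0},\ldots,P_d$.
\end{enumerate}
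\end{definition}

The delay depends only on $f$ and on the parity of $k$. The partition into singletons is a chain on its own, so $j_0\leq\delta_k(f)\leq|I|$.

For example, let $f$ be the majority of three variables. The partition $\{\{1,2\},\{3\}\}$ exposes only the root $\{1,2\}$, and its refinement into singletons exposes both roots. No minor of $f$ is constant, so a longer chain would need three roots. But three roots are all exposed from the start. Hence $\delta_k(f)=1$ for odd $k$, and $\delta_k(f)=2$ for even $k$.

\subsection{The Polynomial Hierarchy and Arthur--Merlin Games}

A promise problem is in NP, $\Sigma^p_i$, or $\Pi^p_i$ if some language in that class contains all its yes-instances and none of its no-instances. Reductions are polynomial-time maps that send yes-instances to yes-instances and no-instances to no-instances. For $\ell\geq1$, deciding the truth of
\begin{equation}
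\label{e:source}
\exists v_0\,\forall u_1\exists v_1\cdots\forall u_\ell\exists v_\ell\;\phi,
\end{equation}
where the $u_i$ and $v_i$ are strings of Boolean variables and $\phi$ is a propositional formula, is $\Sigma^p_{2\ell+1}$-complete. If $v_0$ is required to be empty, it is $\Pi^p_{2\ell}$-complete~\cite{sto,wra}.

By AM we always mean the promise class. A promise problem is in AM if there is a polynomial-time predicate $M(z,y,v)$, with $|y|$ and $|v|$ polynomial in $|z|$, that has the following two properties. If $z$ is a yes-instance, then every $y$ has a $v$ with $M(z,y,v)$. If $z$ is a no-instance, then at most half of the strings $y$ have one. The same class is defined by public-coin interactive proofs with bounded error and any constant number of rounds~\cite{bab-mor,fgmsz}.

We will use the following three results. The second is the standard sampling consequence of explicit extractors with logarithmic seed length for sources of constant min-entropy rate.

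\begin{theorem}
\label{t:tools}
\begin{enumerate}
\item {\rm (Simon~\cite{sim})} A Boolean function with $n$ essential coordinates has an input at which $\Omega(\log n)$ coordinates are sensitive.
\item {\rm (Zuckerman~\cite{zuc})} For every fixed $\gamma>0$, there are polynomial-time computable functions $\Ext:\bits^N\times\{1,\ldots,L\}\to\bits^n$, with $N\geq n$ and with $N$ and $L$ polynomial in $n$, that have the following property. If $G\subseteq\bits^n$ and $|G|\leq2^{n-1}$, then at most $2^{\gamma N}$ strings $x$ satisfy $\Ext(x,s)\in G$ for all $s$.
\item {\rm (List decoding~\cite{gur-sud,stv})} For every fixed $\varepsilon>0$, there are polynomial-time computable binary codes, one for each message length, with a polynomial-time list decoding algorithm. Given a word, the algorithm lists every message whose codeword agrees with that word in at least a $1/2+\varepsilon$ fraction of the positions.
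\end{enumerate}
\end{theorem}

\section{Trichotomy in the Polynomial Hierarchy}
\label{s:result}

All our upper bounds come from one way of playing. Let $f:\bits^I\to\bits$ be a polymorphism. Eve can play the weak game by running one strong game for each $i\in I$. When Adam sets a variable to $x$, she chooses $a\in\bits^I$ with $f(a)=x$, and she treats the \emph{share} $a_i$ as his move in game $i$. She sets each of her own variables by applying $f$ to its values in the strong games. If she wins all the strong games, then she wins the weak game, because $f$ is a polymorphism.

If polymorphisms can have arbitrarily many essential coordinates, each strong game needs to deal with only one universal variable.

\begin{theorem}
\label{t:np}
Let $\Gamma$ be a finite set of Boolean promise constraints and let $k\geq2$. If $c(\Gamma)=\infty$, then $\PQSAT_k(\Gamma)$ is in {\rm NP}.
\end{theorem}

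\begin{proof}
Let $x_1,\ldots,x_n$ be the universal variables of $\Phi$. We may assume that $n\geq1$. For $1\leq i\leq n$ and $e\in\bits$, let $\Phi_{i,e}$ be the strong reading of $\Phi$ with every universal variable other than $x_i$ replaced by the constant $e$. This formula has only one universal variable. So the set of $\Phi$ for which all $\Phi_{i,e}$ are true is in NP. It clearly contains all yes-instances.

Suppose that all $\Phi_{i,e}$ are true. By Theorem~\ref{t:tools}(1), there are a polymorphism $f$ and an input $a$ at which $n$ coordinates are sensitive. Call these coordinates $1,\ldots,n$. If Adam sets $x_i$ to $f(a)$, Eve uses the shares $a$. Otherwise she uses $a$ with coordinate $i$ flipped. For $i\leq n$, game $i$ is then a play of $\Phi_{i,a_i}$. Any other game $i$ receives the value $a_i$ every time, so it is a play of $\Phi_{1,a_i}$. Eve can win all these games, and so $\Phi$ is not a no-instance.
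\qed
\end{proof}

A polymorphism that is not a threshold function lets Eve hide Adam's moves from every one of the strong games.

\begin{lemma}
\label{l:inam}
If some polymorphism of $\Gamma$ is not a threshold function, then $\PQSAT_k(\Gamma)$ is in {\rm AM} for every $k\geq2$.
\end{lemma}

\begin{proof}
Let $f:\bits^I\to\bits$ be such a polymorphism. The sets $f^{-1}(0)$ and $f^{-1}(1)$ are nonempty and cannot be strictly separated by a hyperplane. Their convex hulls therefore have a common point $q$, which we may take to be rational. So for each $e\in\bits$ there is a probability distribution $\mu_e$ on $f^{-1}(e)$ with mean $q$.

Given $\Phi$, let $G_i$ be the strong game in which Adam is replaced by independent coins, each equal to 1 with probability $q_i$. Let $p_i$ be the largest probability with which Eve can win $G_i$. If $\Phi$ is a yes-instance, she can win every $G_i$ for all outcomes of the coins.

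Suppose that $\Phi$ is a no-instance, and fix a winning strategy for Adam in the weak game. Let Eve play against it as follows. When Adam sets a variable to $e$, she draws its shares from $\mu_e$, using fresh randomness. In game $i$ she follows a deterministic optimal strategy for $G_i$. Conditioned on everything that has happened so far, including the value $e$, the $i$th share is 1 with probability $q_i$. Thus the shares in game $i$ are independent coins of bias $q_i$, even though Adam plays adaptively. So Eve loses game $i$ with probability $1-p_i$. Since she always loses the weak game, she always loses some game $i$. Hence $\sum_i(1-p_i)\geq1$, and $p_i\leq1-1/|I|$ for some $i$.

Now let Arthur toss the coins and let Merlin play for Eve. They play each $G_i$ a total of $2|I|$ times in sequence, and Arthur accepts if Merlin wins every time. The number of rounds is constant. Yes-instances are always accepted, and no-instances are accepted with probability at most $(1-1/|I|)^{2|I|}<1/4$. Simulating the biased coins with fair ones adds an exponentially small error.
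\qed
\end{proof}

We now turn to lower bounds. Assume that $c=c(\Gamma)$ is finite, and put $t=2c+1$ and $K=(c+1)t$. The following construction translates an ordinary quantified formula into an instance over $\Gamma$ with the same number of blocks.

\begin{definition}
\label{d:hat}
Let $\Psi$ consist of a $k$-block prefix followed by a 3CNF formula $\psi$. Let $V_j$ be the set of variables of the rounds up to and including $j$. An assignment to $U\subseteq V_m$ is \emph{admissible} if it satisfies every clause of $\psi$ whose variables all lie in $U$. The instance $\widehat\Psi$ of $\PQSAT_k(\Gamma)$ is defined as follows.
\begin{enumerate}
\item There is a variable $z_\alpha$ for each Boolean function $\alpha$ of the variables $V_m$ that depends on at most $K$ of them.
\item If $\alpha$ is the projection onto a universal variable $x$, then $z_\alpha$ is universal and belongs to the round of $x$. Every other $z_\alpha$ is existential and belongs to the first round $j\geq j_0$ such that $\alpha$ depends only on $V_j$.
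\item Each $U\subseteq V_m$ with $|U|\leq K$ contributes all applications $(C,D)(z_{\alpha_1},\ldots,z_{\alpha_r})$ such that $(C,D)\in\Gamma$, the $\alpha_i$ depend only on $U$, and $C(\alpha_1(a),\ldots,\alpha_r(a))=1$ for every admissible $a\in\bits^U$.
\end{enumerate}
\end{definition}

Since $K$ is a constant, $\widehat\Psi$ can be computed in polynomial time. We will describe $\psi$ by giving a polynomial-time predicate. The usual auxiliary variables turn such a predicate into a 3CNF formula, and we put them in $Y_m$.

The next lemma says that a successful weak play of $\widehat\Psi$ is a combination of at most $c$ plays of $\Psi$. It also describes how these plays change from round to round.

\begin{lemma}
\label{l:sim}
If $\Psi$ is true, then $\widehat\Psi$ is a yes-instance. Moreover, suppose that Eve follows a winning strategy in the weak game for $\widehat\Psi$. After each round $j\geq j_0$, one can choose, from the moves made so far, a set $W_j\subseteq\bits^{V_j}$ with $|W_j|\leq c$ and a reduced function $g_j:\bits^{W_j}\to\bits$ such that the following hold.
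\begin{enumerate}
\item If $\alpha$ depends on at most $t$ variables, all in $V_j$, then $z_\alpha=g_j\bigl((\alpha(w))_{w\in W_j}\bigr)$. In particular, for $j\geq1$, Adam's move in round $j$ equals $g_j\bigl((w|_{X_j})_{w\in W_j}\bigr)$.
\item Every $w\in W_j$ is admissible. If $W_j\neq\emptyset$, then $g_j$ is a polymorphism.
\item Let $j_0\leq i\leq j$. Every member of $W_i$ extends to a member of $W_j$. If $P$ partitions $W_j$ according to the restriction to $V_i$, then a class of $P$ is essential in $g_j/P$ if and only if the common restriction of its members lies in $W_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Psi$ is true, Eve follows a winning strategy for $\Psi$, producing an assignment $w$ round by round, and she sets $z_\alpha=\alpha(w)$. The placement of $z_\alpha$ ensures that she knows this value in time. All restrictions of $w$ are admissible, so she wins the strong game.

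Now suppose that Eve follows a winning strategy in the weak game, and that round $j$ has been played. Every application contributed by a subset of $V_j$ has all its variables set, so its weak reading holds. For $U\subseteq V_j$ with $|U|\leq K$, identify each function $\alpha$ of $U$ with its truth table, and define $f_U(\alpha)=z_\alpha$. Then $f_U$ is a Boolean function whose coordinates are the assignments $a\in\bits^U$. By Definition~\ref{d:hat}(3), it is a polymorphism. If $U\subseteq U'$, then $f_U$ is the minor of $f_{U'}$ given by restricting assignments to $U$. So by~(\ref{e:minor}), each essential coordinate of $f_U$ extends to an essential coordinate of $f_{U'}$.

We claim that every essential coordinate $a$ of $f_U$ is admissible. If it is not, substitute the parity of $c+1$ new coordinates for the coordinate $a$. Definition~\ref{d:hat}(3) imposes no condition at $a$, so the resulting function is still a polymorphism. All $c+1$ new coordinates are essential in it, contradicting the definition of $c$.

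Start with $U_0=\emptyset$. As long as some $H\subseteq V_j$ with $|H|\leq t$ satisfies $|\ess(f_{U_0\cup H})|>|\ess(f_{U_0})|$, add $H$ to $U_0$. This happens at most $c$ times, so all the sets considered have size at most $K$. For the final $U_0$ and every $H\subseteq V_j$ with $|H|\leq t$, restriction is a bijection from $\ess(f_{U_0\cup H})$ onto $\ess(f_{U_0})$. Write $a^H$ for the preimage of $a\in\ess(f_{U_0})$.

If $v\in H$, then $a^{\{v\}}$ extends to an essential coordinate of $f_{U_0\cup H}$. That coordinate extends $a$, so it is $a^H$. Hence the assignment $w_a\in\bits^{V_j}$ defined by $w_a(v)=a^{\{v\}}(v)$ restricts to $a^H$ on $U_0\cup H$, for every such $H$. Let $W_j=\{w_a\mid a\in\ess(f_{U_0})\}$. Let $g_j$ be $f_{U_0}$ with its inessential coordinates deleted and with each remaining coordinate $a$ renamed $w_a$. (If $W_j$ is empty, $g_j$ is a constant.)

To prove (1), let $\alpha$ depend only on $H$, where $|H|\leq t$. Choose a function $\alpha'$ of $U_0$ with $\alpha'(a)=\alpha(w_a)$ for all $a\in\ess(f_{U_0})$. As truth tables on $U_0\cup H$, the functions $\alpha$ and $\alpha'$ agree at every essential coordinate $a^H$. So $z_\alpha=z_{\alpha'}=g_j((\alpha(w))_{w\in W_j})$.

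To prove (2), let $H$ be the set of variables of a clause that lies within $V_j$. Since $a^H$ is admissible, $w_a$ satisfies that clause. The statement about $g_j$ holds because $f_{U_0}$ is a polymorphism.

To prove (3), let $Z=W_i\cup\{w|_{V_i}\mid w\in W_j\}$. This set has at most $2c$ members, so fewer than $2c$ variables suffice to tell them apart. Every map $\beta:Z\to\bits$ is therefore the restriction of a function of at most $t$ variables in $V_i$. Applying (1) to rounds $i$ and $j$ gives
\[
g_i\bigl((\beta(w))_{w\in W_i}\bigr)=g_j\bigl((\beta(w|_{V_i}))_{w\in W_j}\bigr)
\qquad\mbox{for all }\beta\in\bits^Z.
\]
As a function of $\beta$, the left side has exactly the members of $W_i$ as its essential coordinates. The essential coordinates of the right side are the common restrictions of the essential classes of $g_j/P$. These two sets are equal, which proves (3).
\qed
\end{proof}

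We can now finish the second case of the trichotomy.

\begin{theorem}
\label{t:am}
Let $\Gamma$ be a finite set of Boolean promise constraints with $c(\Gamma)<\infty$, and let $k\geq2$. Then $\PQSAT_k(\Gamma)$ is {\rm AM}-hard. If some polymorphism of $\Gamma$ is not a threshold function, then $\PQSAT_k(\Gamma)$ is {\rm AM}-complete.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:inam}, only hardness remains to be shown. Since blocks may be empty, it suffices to treat $k=2$. Let the predicate $M(z,y,v)$ define a problem in AM, and let $n=|y|$. By padding $y$, we may assume that $n$ exceeds any given constant. Take $\Ext$ from Theorem~\ref{t:tools}(2) with $\gamma=1/(2c)$. We map an input $z$ to $\widehat\Psi$, where $\Psi$ expresses
\[
\forall x\in\bits^N\;\exists v_1\cdots\exists v_L\;\bigwedge_{s=1}^{L}M(z,\Ext(x,s),v_s).
\]
If $z$ is a yes-instance, then $\Psi$ is true and $\widehat\Psi$ is a yes-instance.

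Suppose that $z$ is a no-instance. Let $A$ be the set of strings $x$ for which suitable $v_1,\ldots,v_L$ exist. Then $|A|\leq2^{N/(2c)}$. If Eve had a winning strategy in the weak game, then by Lemma~\ref{l:sim}(1) and (2), every $x\in\bits^N$ would be obtained by applying a Boolean function to at most $c$ strings from $A$. At most $(c+1)2^{2^c}2^{N/2}$ strings can be obtained in this way, and this is less than $2^N$ for large $N$. So $\widehat\Psi$ is a no-instance.
\qed
\end{proof}

The remaining case, in which all polymorphisms are threshold functions, takes the most work. We first show that Adam can then get a message through to at least one of the plays in $W_j$.

\begin{lemma}
\label{l:code}
For every fixed $c$, there are polynomial-time computable functions $\Enc$ and $\List$ with the following properties, for each given message length. The strings $\Enc(\mu)$ all have the same length, and each contains both a 0 and a 1. If $\Enc(\mu)=g(x_1,\ldots,x_n)$ for strings $x_1,\ldots,x_n$ and a threshold function $g$ with $n\leq c$, then $\mu\in\List(x_i)$ for some $i$.
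\end{lemma}

\begin{proof}
Write bits as $\pm1$. There are finitely many nonconstant threshold functions of arity at most $c$. So there is an $\eta>0$ such that each of these functions $g$ has weights $\lambda_i$ with $\sum_i|\lambda_i|=1$ and
\[
\sum_i\lambda_i(a_i-a'_i)\geq\eta\qquad\mbox{whenever }g(a)=1\mbox{ and }g(a')=-1.
\]
Take the code of Theorem~\ref{t:tools}(3) with $\varepsilon=\eta/4$. If $e$ is the codeword of $\mu$, let $\Enc(\mu)=(e,-e)$. Let $\List(y,y')$ be the union of the lists decoded from $y$, $-y$, $y'$, and $-y'$.

Suppose that $\Enc(\mu)=g(x_1,\ldots,x_n)$, with $x_i=(y_i,y'_i)$. Then $g$ is not constant, and at every position $s$ of $e$ we have $e_s\sum_i\lambda_i(y_{i,s}-y'_{i,s})\geq\eta$. Write $\langle e,y\rangle$ for the average of $e_sy_s$ over all $s$. Averaging gives
\[
\sum_i\lambda_i\bigl(\langle e,y_i\rangle-\langle e,y'_i\rangle\bigr)\geq\eta.
\]
So for some $i$, one of $|\langle e,y_i\rangle|$ and $|\langle e,y'_i\rangle|$ is at least $\eta/2$. One of the four words $\pm y_i,\pm y'_i$ then agrees with $e$ in at least a $1/2+\eta/4$ fraction of the positions.
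\qed
\end{proof}

With $m$ universal rounds and at most $c$ plays, one expects some play to hear from Adam $\lceil m/c\rceil$ times. Eve can spread the rounds evenly, so that no play hears from him more often. The delay decides whether she must also commit to an initial existential move in such a play.

\begin{theorem}
\label{t:ph}
Let $\Gamma$ be a finite set of Boolean promise constraints such that $c=c(\Gamma)$ is finite and every polymorphism is a threshold function. Let $k\geq2$, $m=\lfloor k/2\rfloor$, and $\ell=\lceil m/c\rceil$. If some reduced polymorphism $f$, of arity $n$, satisfies
\begin{equation}
\label{e:crit}
(\ell-1)\,n+\delta_k(f)\geq m,
\end{equation}
then $\PQSAT_k(\Gamma)$ is $\Pi^p_{2\ell}$-complete. Otherwise, $\PQSAT_k(\Gamma)$ is $\Sigma^p_{2\ell+1}$-complete.
\end{theorem}

\begin{proof}
We prove two upper bounds and two lower bounds. The upper bounds use the following way of choosing shares. If $i$ is an essential coordinate of a function, then the other coordinates can be fixed to constants so that the function becomes $a_i$ or its negation. Eve \emph{routes} a universal block \emph{through $i$} by giving these constants to the other coordinates, for every variable of the block, and giving Adam's move or its negation to coordinate $i$.

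\begin{description}
\item[The problem is in $\Sigma^p_{2\ell+1}$.]
Take a reduced polymorphism of arity $c$. Since $m\leq\ell c$, we can assign the universal blocks to its coordinates so that each coordinate gets at most $\ell$ blocks. Route each block through its coordinate. Given $\Phi$, let $\Phi_i$ be its strong reading with each block not assigned to $i$ replaced by the constants that coordinate $i$ receives. Then $\Phi_i$ has at most $\ell$ universal blocks, so the truth of all the $\Phi_i$ is a $\Sigma^p_{2\ell+1}$ condition. This condition holds for yes-instances. If it holds, Eve can win all the strong games, and hence the weak game.

\item[If {\rm(\ref{e:crit})} holds for some $f$, the problem is in $\Pi^p_{2\ell}$.]
Let $I$ be the set of coordinates of $f$, let $d=\delta_k(f)$, and let $P_{j_0},\ldots,P_d$ be a chain. By appending empty rounds to the input $\Phi$, we may assume that its last round is $m'=d+(\ell-1)n$. For $j>d$, let $P_j$ be the partition of $I$ into singletons.

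For $1\leq j\leq m'$, choose a class $B_j\in P_j$ that is essential in $f/P_j$, as follows. For $j\leq d$, choose $B_j$ inside a root in $E_j\setminus E_{j-1}$. For $j>d$, choose each singleton exactly $\ell-1$ times. Eve will use the function $f/P_j$ in round $j$ and route $X_j$ through $B_j$.

Introduce copies $X_j^B$ and $Y_j^B$ of the blocks of round $j$, one for each $B\in P_j$. For $B\neq B_j$, replace the variables of $X_j^B$ by the constant that $B$ receives in the routing. For $i\in I$, write the strong reading of the quantifier-free part of $\Phi$ using, in each round, the copy indexed by the class that contains $i$. Quantify the remaining variables of the rounds after $d$ as in $\Phi$, and call the result $\Theta_i$. This formula has $\ell-1$ universal blocks.

Let $R$ be a root. Let $Y_R$ consist of all $Y_j^B$ with $j\leq d$ and $B\subseteq R$. If $B_j\subseteq R$ for some $j\leq d$, then $j$ is the first round in which $R$ is exposed. So there is at most one such $j$. Let $X_R=X_j^{B_j}$ if it exists, and let $X_R$ be empty otherwise. Define the closed formula
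\[
\Phi_R\;=\;\forall X_R\,\exists Y_R\,\bigwedge_{i\in R}\Theta_i.
\]
The truth of all the $\Phi_R$ is a $\Pi^p_{2\ell}$ condition.

If $\Phi$ is a yes-instance, apply one fixed winning strategy for the strong game to every $i\in R$. Coordinates in the same class of $P_j$ receive the same universal moves up to round $j$, so they produce the same value for their common copy of $Y_j$. Hence $\Phi_R$ is true.

Conversely, suppose that every $\Phi_R$ is true. Eve plays the weak game as follows. In a round $j\leq d$, she first routes Adam's move, if $j\geq1$. For each root $R$ that is exposed for the first time in this round, the value of $X_R$ is now known, and she fixes a witness $Y_R$. She then plays
\[
Y_j=(f/P_j)\bigl((Y_j^B)_{B\in P_j}\bigr).
\]
This is well defined, because every essential class of $f/P_j$ lies in an exposed root, whose witness has been fixed. After round $d$, she fixes witnesses for the remaining roots, for which $X_R$ is empty. In the later rounds she follows winning strategies for the $\Theta_i$ and combines their moves with $f$. At the end, each $i\in I$ has an assignment that satisfies the strong reading of all applications, and the actual play is $f$ applied to these assignments. So Eve wins.

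\item[The problem is $\Pi^p_{2\ell}$-hard.]
We give a reduction from formulas $F$ of the form~(\ref{e:source}). We allow $v_0$ to be nonempty for now, so that the same reduction serves in the last part of the proof.

A \emph{query} is a sequence of values $(u_1,\ldots,u_i)$ with $1\leq i\leq\ell$. A \emph{table} $T$ is a partial map that assigns values for $v_i$ to queries of length $i$, and whose domain is closed under nonempty prefixes. A pair $(v_0,T)$ is \emph{correct} if
\[
\phi\bigl(v_0,u_1,T(u_1),\ldots,u_\ell,T(u_1,\ldots,u_\ell)\bigr)
\]
holds for every query $(u_1,\ldots,u_\ell)$ in the domain of $T$. A \emph{message} is a set of at most $2c$ queries. Messages and tables are written as strings of fixed lengths, and a malformed string stands for the empty message or table.

We construct a formula $\Psi$ with a $k$-block prefix. Its first existential block $Y_{j_0}$ contains a value for $v_0$. For $1\leq j\leq m$, the block $X_j$ has the length of the encoding of a message under $\Enc$, and the block $Y_j$ contains a table $T_j$. We put $T_0=\emptyset$. The formula $\psi$ states that
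\begin{enumerate}
\item[(a)] $T_1\subseteq T_2\subseteq\cdots\subseteq T_m$,
\item[(b)] each $T_j$ is defined on every query of every message in $\List(X_j)$, and
\item[(c)] $(v_0,T_m)$ is correct.
\end{enumerate}
We give each table enough room for all queries that can arise from $m$ lists, together with their prefixes. This takes polynomial space. The reduction outputs $\widehat\Psi$. If $F$ is true, Eve can take $v_0$ and all table entries from one winning strategy for $F$. Then $\Psi$ is true, and $\widehat\Psi$ is a yes-instance.

Now let $F$ be false, and fix a winning strategy $\tau$ for Adam in $F$. Given $(v_0,T)$, play $\tau$ against this pair, looking up Eve's answers $v_1,v_2,\ldots$ in $T$ for as long as they are defined. The \emph{progress} of the pair is the number of answers found. If it is less than $\ell$, the query at which the lookup fails is the \emph{next query} of the pair. The \emph{first query} is $(\tau(v_0))$, which depends only on $v_0$. Since $\tau$ is winning, a correct pair has progress at most $\ell-1$. Enlarging a table never decreases progress, and answering the next query increases it.

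An assignment $w\in\bits^{V_j}$ with $j\geq j_0$ determines a pair $(v_0,T_j)$. We apply the same terms to $w$, and write $\prog(w)$ for its progress.

Suppose that Eve has a winning strategy in the weak game for $\widehat\Psi$. We let Adam play against it. Let $W_j$ and $g_j$ be as in Lemma~\ref{l:sim}, and put $W_0=\emptyset$ if $k$ is even. In round $j\geq1$, Adam plays $\Enc(\mu_j)$, where $\mu_j$ contains the first query and the next query (if any) of each member of $W_{j-1}$. If $v_0$ is empty, there is only one possible first query, and he always includes it. In either case $\mu_j$ has at most $2c$ queries.

By Lemma~\ref{l:sim}(2) and (3), every $w\in W_j$ extends to an assignment that satisfies $\psi$. So $w$ satisfies (a) and (b) up to round $j$, its pair is correct, and $\prog(w)\leq\ell-1$. For $j\geq1$, Adam's move contains both bit values, so $W_j\neq\emptyset$ by Lemma~\ref{l:sim}(1). Thus $g_j$ is a polymorphism, and therefore a threshold function. By Lemma~\ref{l:code} and (b), there is a $w_j^*\in W_j$ whose table $T_j$ answers every query in $\mu_j$.

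Consider the total progress
\[
\sigma_j=\sum_{w\in W_j}\prog(w).
\]
We have $\sigma_0=0$ and $\sigma_m\leq(\ell-1)|W_m|$. For $j\geq1$, choose for each member of $W_{j-1}$ an extension in $W_j$, taking $w_j^*$ whenever it is one. The chosen extensions are distinct, and each has at least the progress of the assignment that it extends. Hence $\sigma_j\geq\sigma_{j-1}$. Furthermore,
\begin{equation}
\label{e:gain}
\mbox{if $\mu_j$ contains the first query of $w_j^*$, then }\sigma_j>\sigma_{j-1}.
\end{equation}
Indeed, if $w_j^*$ extends some $w\in W_{j-1}$, then it answers the next query of $w$, so $\prog(w_j^*)>\prog(w)$. If not, then $w_j^*$ is not among the chosen extensions, and it contributes at least 1 to $\sigma_j$ because it answers its own first query.

If $v_0$ is empty, (\ref{e:gain}) applies in every round $j\geq1$. Then $m\leq\sigma_m\leq(\ell-1)c$, contradicting $\ell=\lceil m/c\rceil$. So $\widehat\Psi$ is a no-instance, which proves $\Pi^p_{2\ell}$-hardness.

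\item[If {\rm(\ref{e:crit})} holds for no $f$, the problem is $\Sigma^p_{2\ell+1}$-hard.]
We continue the preceding argument with $v_0$ unrestricted. So $F$ is false, and we suppose that Eve wins the weak game. We will show that the reduced polymorphism $g_m$ satisfies~(\ref{e:crit}).

For $j_0\leq j\leq m$, let $P_j$ partition $W_m$ according to the restriction to $V_j$. Each of these partitions refines the one before it. Identify each root, that is, each class of $P_{j_0}$, with the common restriction of its members to $V_{j_0}$. By Lemma~\ref{l:sim}(3), the set of roots exposed by $P_j$, for the function $g_m$, is
\[
E_j=\{w|_{V_{j_0}}\mid w\in W_j\}.
\]
As before, put $E_0=\emptyset$ if $k$ is even. The same lemma gives $E_0\subseteq E_1\subseteq\cdots\subseteq E_m$.

Let $d$ be the number of rounds $j\geq1$ with $E_j\neq E_{j-1}$. If $k$ is even, round 1 is one of them, because $W_1\neq\emptyset$. The partitions of these $d$ rounds, preceded by $P_0$ if $k$ is odd, form a chain in the sense of Definition~\ref{d:delay}. Hence $d\leq\delta_k(g_m)$.

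In each of the other $m-d$ rounds $j\geq1$, the assignment $w_j^*$ agrees on $V_{j_0}$ with some member of $W_{j-1}$. The two have the same $v_0$, and so the same first query. That query is in $\mu_j$, and (\ref{e:gain}) applies. It follows that
\[
m-\delta_k(g_m)\;\leq\;m-d\;\leq\;\sigma_m\;\leq\;(\ell-1)|W_m|.
\]
This is~(\ref{e:crit}) for $g_m$, contrary to our assumption. So $\widehat\Psi$ is a no-instance whenever $F$ is false.
\qed
\end{description}
\end{proof}

Theorems~\ref{t:np}, \ref{t:am}, and~\ref{t:ph} together cover every finite set of Boolean promise constraints.

For ordinary constraints that are not Horn, anti-Horn, affine, or bijunctive, every polymorphism has at most one essential coordinate (see~\cite{che:rendezvous}), and so is a threshold function. Then $c=1$, $\ell=m$, and $\delta_k(f)=j_0$ for every reduced polymorphism $f$. Condition~(\ref{e:crit}) holds exactly when $k$ is even, and we recover the hardness part of Theorem~\ref{t:hem}.

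We conclude by verifying the examples announced earlier. We identify an input of $f:\bits^I\to\bits$ with a subset of $I$, and we call the subset \emph{true} if $f$ takes the value 1 on it.

\begin{corollary}
Let $k\geq2$ and $m=\lfloor k/2\rfloor$.
\begin{enumerate}
\item Let $\Gamma$ consist of the promise constraint (exactly one of five, exactly one or three of five). Then $\PQSAT_k(\Gamma)$ is {\rm AM}-complete.
\item Let $\Gamma$ consist of (at least two of five, at least one of five) and $(x\neq y,\ x\neq y)$, and let $h=\lfloor(k+4)/3\rfloor$. Then $\PQSAT_k(\Gamma)$ is $\Pi^p_h$-complete if $h$ is even, and $\Sigma^p_h$-complete if $h$ is odd.
\item Let $c\geq1$, and let $\Gamma$ consist of (exactly one of $c+1$, between one and $c$ of $c+1$) and $(z=x\vee y,\ z=x\vee y)$. Then $\PQSAT_k(\Gamma)$ is $\Pi^p_{2\lceil m/c\rceil}$-complete if $k$ is even and $c$ divides $m-1$. Otherwise it is $\Sigma^p_{2\lceil m/c\rceil+1}$-complete.
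\end{enumerate}
\end{corollary}

\begin{proof}
(1) A function is a polymorphism if and only if, whenever $I$ is divided into five possibly empty parts, one or three of the parts are true. Taking four empty parts shows that $\emptyset$ is false and $I$ is true. For disjoint $A$ and $B$, let $R=I\setminus(A\cup B)$. Comparing the divisions $(A,B,R,\emptyset,\emptyset)$ and $(A\cup B,R,\emptyset,\emptyset,\emptyset)$ gives $f(A\cup B)=f(A)\oplus f(B)$. So $f$ is the parity of an odd number of coordinates. With five or more coordinates, all five parts can be made true. With one or three, $f$ is a polymorphism. Hence $c(\Gamma)=3$. The parity of three variables is not a threshold function, so Theorem~\ref{t:am} applies.

(2) The second promise constraint says that a set is true if and only if its complement is false. Given this, the first says that among any five true sets, repetitions allowed, some coordinate lies in at least four. Projections and the majority of three coordinates satisfy both conditions.

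Conversely, let $f$ be a polymorphism. Any two true sets $A$ and $B$ intersect, as the list $A,A,A,B,B$ shows. It follows that supersets of true sets are true. Suppose that a minimal true set $A$ contains three distinct coordinates $i_1,i_2,i_3$. Then the three sets $(I\setminus A)\cup\{i_s\}$ are true. Together with two copies of $A$, they cover no coordinate four times, which is impossible. So the minimal true sets have one or two elements.

If some singleton is true, $f$ is a projection. Otherwise the minimal true sets are pairwise intersecting pairs, so they form a star or a triangle. For a star with center $i$, both $\{i\}$ and its complement would be false. So they form a triangle, and $f$ is the majority of three coordinates.

Thus $c(\Gamma)=3$, and all polymorphisms are threshold functions. We computed the delay of the majority function after Definition~\ref{d:delay}. By that computation, (\ref{e:crit}) can be satisfied exactly when $k-6(\ell-1)\in\{2,3,4\}$, in which case $h=2\ell$. In the other cases, $k-6(\ell-1)\in\{5,6,7\}$ and $h=2\ell+1$.

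(3) The second promise constraint says that $f(A\cup B)=f(A)\vee f(B)$, so $f$ is a constant or a disjunction of coordinates. The first then allows exactly the disjunctions of between one and $c$ coordinates. These are threshold functions, and $c(\Gamma)=c$. If $f$ is a reduced disjunction, every class of every partition $P$ is essential in $f/P$. So $\delta_k(f)=j_0$, and (\ref{e:crit}) can be satisfied exactly when $k$ is even and $m=(\ell-1)c+1$.
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{abb}
K.~Asimi, L.~Barto, and S.~Butti.
Fixed-template promise model checking problems.
In {\em Proc.\ CP}, 2022. arXiv:2205.04787.

\bibitem{agh}
P.~Austrin, V.~Guruswami, and J.~H\aa stad.
$(2+\varepsilon)$-Sat is NP-hard.
{\em SIAM Journal on Computing}, 46(5):1554--1573, 2017.

\bibitem{bab-mor}
L.~Babai and S.~Moran.
Arthur--Merlin games: A randomized proof system, and a hierarchy of complexity classes.
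{\em Journal of Computer and System Sciences}, 36(2):254--276, 1988.

\bibitem{ban-koz}
D.~Banakh and M.~Kozik.
Injective hardness condition for PCSPs.
In {\em Proc.\ LICS}, 2024.

\bibitem{bbko}
L.~Barto, J.~Bul\'{\i}n, A.~Krokhin, and J.~Opr\v{s}al.
Algebraic approach to promise constraint satisfaction.
{\em Journal of the ACM}, 68(4), 2021.

\bibitem{bar-koz}
L.~Barto and M.~Kozik.
Combinatorial gap theorem and reductions between promise CSPs.
In {\em Proc.\ SODA}, 2022. arXiv:2107.09423.

\bibitem{bau}
M.~Bauland, E.~B\"ohler, N.~Creignou, S.~Reith, H.~Schnoor, and H.~Vollmer.
The complexity of problems for quantified constraints.
{\em Theory of Computing Systems}, 47(2):454--490, 2010.

\bibitem{bhz}
R.~Boppana, J.~H\aa stad, and S.~Zachos.
Does co-NP have short interactive proofs?
{\em Information Processing Letters}, 25(2):127--132, 1987.

\bibitem{bg}
J.~Brakensiek and V.~Guruswami.
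Promise constraint satisfaction: Algebraic structure and a symmetric Boolean dichotomy.
{\em SIAM Journal on Computing}, 50(6):1663--1700, 2021.

\bibitem{che:collapsibility}
H.~Chen.
The complexity of quantified constraint satisfaction: Collapsibility, sink algebras, and the three-element case.
{\em SIAM Journal on Computing}, 37(5):1674--1701, 2008.

\bibitem{che:rendezvous}
H.~Chen.
A rendezvous of logic, complexity, and algebra.
{\em ACM Computing Surveys}, 42(1), 2009. See also arXiv:cs/0611018.

\bibitem{dru}
A.~Drucker.
A PCP characterization of AM.
In {\em Proc.\ ICALP}, 2011. arXiv:1002.3664.

\bibitem{fkos}
M.~Ficak, M.~Kozik, M.~Ol\v{s}\'ak, and S.~Stankiewicz.
Dichotomy for symmetric Boolean PCSPs.
In {\em Proc.\ ICALP}, 2019.

\bibitem{fgmsz}
M.~F\"urer, O.~Goldreich, Y.~Mansour, M.~Sipser, and S.~Zachos.
On completeness and soundness in interactive proof systems.
{\em Advances in Computing Research}, 5:429--442, 1989.

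\bibitem{gur-sud}
V.~Guruswami and M.~Sudan.
List decoding algorithms for certain concatenated codes.
In {\em Proc.\ STOC}, 2000.

\bibitem{hem}
E.~Hemaspaandra.
Dichotomy theorems for alternation-bounded quantified Boolean formulas.
arXiv:cs/0406006, 2004.

\bibitem{kum-siv}
R.~Kumar and D.~Sivakumar.
Proofs, codes, and polynomial-time reducibilities.
In {\em Proc.\ IEEE Conference on Computational Complexity}, 1999.

\bibitem{mos-uma}
E.~Mossel and C.~Umans.
On the complexity of approximating the VC dimension.
{\em Journal of Computer and System Sciences}, 65(4):660--671, 2002.

\bibitem{sch}
T.~Schaefer.
The complexity of satisfiability problems.
In {\em Proc.\ STOC}, pages 216--226, 1978.

\bibitem{sim}
H.-U.~Simon.
A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions.
In {\em Proc.\ FCT}, 1983.

\bibitem{sto}
L.~Stockmeyer.
The polynomial-time hierarchy.
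{\em Theoretical Computer Science}, 3(1):1--22, 1976.

\bibitem{stv}
M.~Sudan, L.~Trevisan, and S.~Vadhan.
Pseudorandom generators without the XOR lemma.
{\em Journal of Computer and System Sciences}, 62(2):236--266, 2001.

\bibitem{wra}
C.~Wrathall.
Complete sets and the polynomial-time hierarchy.
{\em Theoretical Computer Science}, 3(1):23--33, 1976.

\bibitem{zhu}
D.~Zhuk.
$\Pi_2^P$ vs PSpace dichotomy for the quantified constraint satisfaction problem.
In {\em Proc.\ FOCS}, 2024. arXiv:2404.03844.

\bibitem{zhu-mar}
D.~Zhuk and B.~Martin.
QCSP monsters and the demise of the Chen conjecture.
{\em Journal of the ACM}, 69(5), 2022.

\bibitem{zuc}
D.~Zuckerman.
Randomness-optimal oblivious sampling.
{\em Random Structures and Algorithms}, 11(4):345--367, 1997.

\end{thebibliography}

\end{document}
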